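# Sharp Regret Thresholds for Transfer Learning from a Lagged Source in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many evaluations of a target function are needed before data from a lagged (translated) source become useful. The answer depends on the amount by which the source data reduce the information gain. Until this reduction reaches the entropy of the lag, no algorithm can distinguish the source from an unrelated function. Just beyond that point the lag can be narrowed to a short list. For a uniformly random source design we obtain a sharp threshold and the optimal Bayesian regret, both with exact leading constants, and we give an algorithm that attains them.

## 1 Introduction

Experiments are seldom repeated under identical conditions. When an instrument is recalibrated or a model is retrained at a new scale, the response may keep its shape but move to a different part of the input space. The earlier (source) data then describe the new (target) function well, but at the wrong locations.

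Shilton et al. (2017) studied transfer learning in Bayesian optimisation through two algorithms. Env-GP treats the difference between source and target as noise, and Diff-GP fits a Gaussian process to it. Their analysis rests on the fact that source data reduce the information gain. They use lagged functions both to argue against earlier transfer models and to construct their simulations, although neither algorithm models the lag. This suggests a question: *what does an unknown lag cost the best possible algorithm?*

We answer it for a Gaussian process on $[0,L]^n$, where $L$ is large relative to the length scale. Suppose the lag is uniform on a cube of side $s$, the aligned functions have correlation $\rho$, and the source is sampled uniformly at random with density $\lambda$. We prove that for every horizon $T=L^{o(1)}$,

$$\inf_{\text{algorithms}}\mathbb E R_T=\sqrt{2n\log L}\,\big\{T-\rho\,(T-T^*)_++o(T)\big\},\qquad T^*=\frac{n\log s}{\mathcal C(\lambda)}.$$

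Here $\mathcal C(\lambda)$ is the largest expected reduction in information gain per evaluation. To leading order, the source is worth nothing before time $T^*$, and afterwards it is worth as much as a source with no lag. The reduction studied by Shilton et al. is therefore exactly the rate at which a lag can be learned.

The main contributions are:

- matching conditions for learning a lag, for arbitrary source designs and adaptive algorithms;
- an algorithm, Lag-GP, with asymptotically optimal regret for random source designs; and
- the trade-off between source and target budgets for sparse sources, up to logarithmic factors.

## 2 Background

### 2.1 Gaussian Processes

Let $k(x,x')=k(x-x')$ be a stationary kernel on $\mathbb R^n$. We assume that for some $\alpha\in(0,1]$,

$$k(0)=1,\qquad 1-k(x)\le c_k|x|^{2\alpha},\qquad \kappa:=\int|k|<\infty.$$

The squared exponential kernel and all Matérn kernels qualify. We take continuous versions of all processes. For a finite sequence of points $A$, we write $K_A$ for the kernel matrix and $k_A(x)$ for the vector of covariances with $x$.

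### 2.2 Bayesian Optimisation

An algorithm chooses points $x_1,\dots,x_T$ in $\mathcal X=[0,L]^n$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_a^2)$. Each choice may depend on all the source data, on earlier observations and on a random seed. The instantaneous and cumulative regrets are

$$r_t=\max_{\mathcal X}f-f(x_t),\qquad R_T=\sum_{t\le T}r_t.$$

We let $L\to\infty$, which is equivalent to shrinking the length scale on a fixed domain. The expected maximum of $f$ is then asymptotic to $b_L=\sqrt{2n\log L}$.

### 2.3 Source Data and Information Gain

Let $f',g\sim\mathrm{GP}(0,k)$ be independent. Fix $\rho\in(0,1]$ and, following Kennedy and O'Hagan (2000), put

$$F=\rho f'+\sqrt{1-\rho^2}\,g.$$

The source data $y_S$ are observations of $f'$ on a finite design $S\subset\mathcal X$, with independent $\mathcal N(0,\sigma'^2)$ noise. The design is independent of everything else, and $\sigma_a,\sigma'>0$. With $\Sigma_S=K_S+\sigma'^2I$, define

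$$m(x)=\rho\,k_S(x)^{\mathrm T}\Sigma_S^{-1}y_S,\qquad q(x,x')=\rho^2k_S(x)^{\mathrm T}\Sigma_S^{-1}k_S(x').$$

Given $S$, the processes $m\sim\mathrm{GP}(0,q)$ and $F-m\sim\mathrm{GP}(0,k-q)$ are independent. Let $Q_A$ be the matrix of $q$ on $A$. The source data reduce the information gain of evaluating $F$ on $A$ by

$$\Gamma_S(A)=\tfrac12\log\big|I+\sigma_a^{-2}K_A\big|-\tfrac12\log\big|I+\sigma_a^{-2}(K_A-Q_A)\big|.$$

Positivity of this gap underlies Theorem 1 of Shilton et al. (2017), which they combine with the regret bound of Srinivas et al. (2010). The gap is also the mutual information between the two sets of observations, so it is non-decreasing in $S$.

## 3 Transfer Learning from a Lagged Source

Our target is

$$f(x)=F(x-\theta),$$

where the lag $\theta$ is independent of everything else and has the uniform law $\pi$ on $\Theta=[-s/2,s/2]^n$. We assume $L^\tau\le s\le L/4$ for a fixed $\tau>0$. The volume and entropy of the lag are $M=s^n$ and $H=\log M$. The parameters $n,k,\rho,\sigma_a,\sigma'$ are fixed, and the algorithm knows the model.

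Existing guarantees do not cover this setting. Env-GP (Joy et al., 2016) and Diff-GP compare $f(x)$ with $f'(x)$. So does DeltaBO (Lin et al., 2026), whose bound improves when $f-f'$ is independent of $f'$ and has small information gain. Once the lag exceeds a few length scales, $f-f'$ is not small, not smoother than $f$, and not independent of $f'$. Translations and affine maps have been fitted to surrogate models in empirical work (Xue et al., 2024; Pan et al., 2025).

The closest theoretical results come from information theory. Willems et al. (2003) found the capacity for identifying one of many independent noisy records. Wang et al. (2017) studied locating a noisy window within a designed sequence. Romanov et al. (2021) proved a sharp threshold for matching a fully observed noisy shift of an i.i.d. Gaussian template. In these problems the observed positions are fixed. An optimiser chooses them adaptively, after reading the source, and its hypotheses are overlapping windows of one correlated field. The main work in this paper is to show that this freedom does not lower the threshold.

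Our lower bound builds on soft covering (Wyner, 1975; Han and Verdú, 1993). In particular, we borrow from Goldfeld et al. (2016) the idea of making soft covering strong enough to survive a union bound over observation patterns. Their proof uses independent codewords, which we replace by a Lipschitz estimate in the reproducing kernel Hilbert space (RKHS).

### 3.1 The Capacity of a Source

For a given source design, let

$$p_T(h)=\sup_{A\in\mathcal X^T}\pi\{\theta:\Gamma_S(A-\theta)\ge h\}.$$

A *random source of density* $\lambda$ is the design $S=\Pi\cap\mathcal X$, where $\Pi$ is a Poisson process of intensity $\lambda$ on $\mathbb R^n$. Its *capacity* is

$$\mathcal C(\lambda)=\sup_{A,\mathcal B}\frac{\mathbb E\,\Gamma_{\Pi\cap\mathcal B}(A)}{|A|},$$

where $A$ ranges over finite non-empty sequences and $\mathcal B$ over cubes. It does not depend on $L$, and it is positive and finite by Theorem 4. We put $T^*=H/\mathcal C(\lambda)$.

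### 3.2 Learning the Lag: Lag-GP

For evaluation points $A$ and observations $y$, write $\Sigma=K_A+\sigma_a^2I$ and $\tilde\Sigma_\theta=\Sigma-Q_{A-\theta}$. The likelihood ratio of lag $\theta$ against an unrelated source is

$$\Lambda_\theta=\frac{\mathcal N\big(y;\,m(A-\theta),\,\tilde\Sigma_\theta\big)}{\mathcal N(y;\,0,\,\Sigma)}.$$

Divide $\Theta$ into equal cubes of side $\eta\in[\frac12H^{-5/\alpha},H^{-5/\alpha}]$, and let $\mathcal G$ be the set of their centres. The *shortlist* is

$$\mathcal L=\{\vartheta\in\mathcal G:\Lambda_\vartheta\ge M\}.$$

Fix $\varepsilon\in(0,1)$, and choose a pattern $A_0$ and a cube $\mathcal B_0$ that attain at least $(1-\varepsilon/8)\mathcal C(\lambda)$ in the definition of capacity. With $\mathcal X_0=[L/4,3L/4]^n$, Lag-GP runs as follows until its budget is spent.

1. Evaluate $f$ on $\lfloor(1+\varepsilon/2)T^*/|A_0|\rfloor$ translates $A_0+v_j$, with the $v_j$ independent and uniform on $\mathcal X_0$.
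2. Form the shortlist $\mathcal L$ from these evaluations.
3. Evaluate $f$ at $\lceil\sqrt H\rceil$ independent uniform points $z_j\in\mathcal X_0$, obtaining values $y'_j$.
4. Choose $\hat\theta\in\mathcal L$ to minimise $\sum_j(y'_j-m(z_j-\hat\theta))^2$, taking $\hat\theta=0$ if $\mathcal L$ is empty.
5. Spend the remaining budget at $\hat x+\hat\theta$, where $\hat x$ maximises $m$ on $\mathcal X_0$.

### 3.3 Regret Bounds

Let $P$ be the law of everything the algorithm sees in $T$ rounds. Let $P_0$ be the corresponding law when the target is a $\mathrm{GP}(0,k)$ sample independent of the source. Throughout, $\varepsilon\in(0,1)$ is fixed, and $o(1)$ terms are uniform over the designs and algorithms concerned.

**Theorem 1.** *Let $T=o(H^2)$, and let $S$ be any design whose size is bounded by a fixed power of $L$. For every algorithm, and every set $\mathcal U$ of volume at most $M^{\varepsilon/4}$ computed from its data,*

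$$\max\big\{\|P-P_0\|_{\mathrm{TV}},\ \Pr(\theta\in\mathcal U)\big\}\le p_T\big((1-\varepsilon)H\big)+o(1).$$

*Proof.* Given in Appendix A.2. □

**Theorem 2.** *Let $T=o(H^2)$, let $S$ be any design, and fix $A\in\mathcal X^T$ in advance. With probability $1-o(1)$ the shortlist has $H^{O(1)}$ elements. It contains the grid point nearest to $\theta$ with probability at least*

$$\pi\{\theta:\Gamma_S(A-\theta)\ge(1+\varepsilon)H\}-o(1).$$

*Proof.* Given in Appendix A.3. □

Optimising over $A$ gives success probability at least $p_T((1+\varepsilon)H)-o(1)$. The two bounds therefore differ only in the sign of $\varepsilon$. For random sources they yield an all-or-nothing transition, of the kind found in sparse regression by Reeves et al. (2019).

**Theorem 3.** *Let $S$ be a random source of fixed density $\lambda>0$, and let $T=L^{o(1)}$.*

*(a) If $T\le(1-\varepsilon)T^*$, then every algorithm has $\|P-P_0\|_{\mathrm{TV}}=o(1)$, and $\inf\mathbb E r_T=(1+o(1))b_L$.*

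*(b) If $T\ge(1+\varepsilon)T^*$, then Lag-GP has $\hat\theta-\theta\to0$ in probability, and $\inf\mathbb E r_T=(1-\rho+o(1))b_L$.*

*(c) In all cases,*

$$\inf\mathbb E R_T=b_L\{T-\rho(T-T^*)_++o(T)\}.$$

*The infima are over all algorithms. Lag-GP attains them to this order when its parameter $\varepsilon$ tends to zero sufficiently slowly.*

*Proof.* Given in Appendix A.4. □

The same proof shows that the optimal regret is $(1+o(1))b_LT$ with no source, and $(1-\rho+o(1))b_LT$ with a known lag. An unknown lag thus delays the benefit of transfer by $T^*=O(\log L)$ evaluations. The value reached after this delay cannot be reached in $L^{o(1)}$ evaluations without the source.

## 4 Dependence on the Amount of Source Data

The capacity is defined variationally, but its order and its dense limit are explicit.

**Theorem 4.** *We have $\mathcal C(\lambda)\asymp\min(\lambda,1)$ uniformly in $\lambda>0$, and*

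$$\lim_{\lambda\to\infty}\mathcal C(\lambda)=\frac12\log\frac{1+\sigma_a^2}{1-\rho^2+\sigma_a^2}.$$

*Proof.* Given in Appendix A.5. □

For a pure lag ($\rho=1$) the limit is $4/C_1$, where $C_1=8/\log(1+\sigma_a^{-2})$ is the constant in the GP-UCB regret bound. For example, take $n=2$ and $\sigma_a=0.1$, as in the simulations of Shilton et al. In the dense limit, doubling $s$ then increases $T^*$ by about $0.6$ evaluations.

If the source becomes sparser as $L$ grows, the relevant quantity is the product of the two budgets.

**Theorem 5.** *(a) Let $S$ be any design with $N_s\ge1$ points. If $N_sT\log L=o(s^n)$, then every algorithm has $\|P-P_0\|_{\mathrm{TV}}=o(1)$.*

*(b) For each $\delta>0$ there is a constant $C_\delta$ with the following property. Let $S$ be a random source of expected size $N_s\le L^n$. If $T^2=o(L^n)$ and $N_sT\ge C_\delta L^n\log L$, then $T$ evaluations locate $\theta$ to within $\delta$ with probability $1-o(1)$.*

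*Proof.* Given in Appendix A.6. □

For $s=L/4$ these conditions agree up to a factor of $\log^2L$. This is the counterpart for Gaussian processes of the baby-step giant-step trade-off used in shift finding (Shanks, 1971; Andoni et al., 2013).

## 5 Conclusion

A lagged source becomes useful when the reduction it causes in the information gain exceeds the entropy of the lag. For random sources of fixed density, this determines both the threshold and the optimal regret to leading order. The results are asymptotic, in fixed dimension, and assume a known kernel. Two problems remain open: finding the exact threshold in the sparse regime of Theorem 5, and treating source points that were themselves chosen by an optimiser.

## A Proof of Theorems 1–5

### A.1 Preliminaries

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$. Note that $H\asymp\log L$.

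The kernel is uniformly continuous and integrable, so it vanishes at infinity. A point $x\ne0$ with $k(x)=1$ would be a period of $k$. Hence $\sup_{|x|\ge\delta}k(x)<1$ for every $\delta>0$.

Let $\|\cdot\|$ be the RKHS norm of $k$ on $\mathbb R^n$. Since the Fourier transform of $k$ is at most $\kappa$,

$$\int u^2\le\kappa\|u\|^2,\qquad |u(x)-u(x')|\le C\|u\|\,|x-x'|^\alpha. \tag{1}$$

If $\zeta$ is jointly Gaussian with $F$, then $\|\mathrm{Cov}(F(\cdot),\zeta)\|^2\le\mathrm{Var}\,\zeta$. Given $S$, the vector $\xi=\Sigma_S^{-1/2}y_S$ is standard Gaussian. The posterior mean $m=m_\xi$ is linear in $\xi$, and the preceding inequality gives

$$\|m_v\|\le|v|\quad\text{for every vector }v. \tag{2}$$

We use standard Gaussian inequalities (Boucheron et al., 2013). An $\ell$-Lipschitz function $G$ of a standard Gaussian vector satisfies

$$\mathrm{Var}\,G\le\ell^2,\qquad \Pr(G\le\mathbb EG-t)\le e^{-t^2/2\ell^2}. \tag{3}$$

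Dudley's bound on small cubes, followed by concentration and a union bound, gives the following estimates on $[-L,2L]^n$ for $\delta\le1$:

$$\begin{gathered}\mathbb E\sup F\le b_L+C,\qquad \mathbb E\sup m\le\rho b_L+C,\qquad \mathbb E\sup F^2\le C\log L,\\ \mathbb E\sup_{|x-x'|\le\delta}|F(x)-F(x')|\le C\delta^\alpha\sqrt{\log(L/\delta)}.\end{gathered} \tag{4}$$

By the Sudakov–Fernique inequality, $J$ centred jointly Gaussian variables with pairwise $L^2$ distances at least $d$ have expected maximum at least $(1-o(1))d\sqrt{\log J}$ as $J\to\infty$. Applying this on lattices of large fixed spacing shows that $\mathbb E\max_{\mathcal X}f=(1+o(1))b_L$.

We regard $\Lambda_\theta$ as a function of $(A,y,\xi)$. Explicitly,

$$\log\Lambda_\theta=\Gamma_S(A-\theta)+\tfrac12(w_0-w), \tag{5}$$

where $w_0=y^{\mathrm T}\Sigma^{-1}y$ and $w=(y-m(A-\theta))^{\mathrm T}\tilde\Sigma_\theta^{-1}(y-m(A-\theta))$. It has three properties.

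- **(P1)** For any algorithm, $\Lambda_\theta$ is the density of the data given $\theta$ with respect to $P_0$, because the algorithm's sampling probabilities cancel.
- **(P2)** For fixed $(A,y,\theta)$, we have $\mathbb E_\xi\Lambda_\theta=1$. Indeed $m(A-\theta)\sim\mathcal N(0,Q_{A-\theta})$ and $\tilde\Sigma_\theta+Q_{A-\theta}=\Sigma$.
- **(P3)** If the algorithm does not read $\xi$, then $w_0$ and $w$, at the true lag, each have law $\chi_T^2$. They are the sums of squared standardised prediction errors without and with knowledge of $(\xi,\theta)$. Thus $\log\Lambda_\theta=\Gamma_S(A-\theta)+O_P(\sqrt T)$.

Also $w_0\sim\chi_T^2$ under $P_0$, and $|y|^2\le(T+\sigma_a^2)w_0$. So if $T\le H^2$, then $|y|\le H^3$ w.h.p., both under $P_0$ and in the setting of (P3).

**Lemma 1.** *Let $T\le H^2$, $|y|\le H^3$ and $1\le B\le M$.*

*(a) The quantity $\sqrt{\min(\Lambda_\theta,B)}$ is a $C\sqrt B H^3$-Lipschitz function of the vector $m(A-\theta)$.*

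*(b) Move each point of $A$ and each entry of $y$ by at most $\eta'\le1$. Then $\Gamma_S(A-\theta)$ changes by at most $CT^2\eta'^\alpha$, and $\min(\Lambda_\theta,B)$ changes by at most $BH^C(1+|\xi|^2)\eta'^\alpha$.*

*Proof.* Write $\Lambda_\theta=e^{h-w/2}$, where $0\le h\le CH^6$. Since $\tilde\Sigma_\theta\succeq\sigma_a^2I$, on $\{\Lambda_\theta\le B\}$ we have

$$\big|\nabla\sqrt{\Lambda_\theta}\big|^2\le\frac{\Lambda_\theta w}{4\sigma_a^2}=\frac{\Lambda_\theta(h-\log\Lambda_\theta)}{2\sigma_a^2}\le\frac{Bh+1}{2\sigma_a^2}.$$

This proves (a). In (b), the entries of $\Sigma$ and $\tilde\Sigma_\theta$ change by at most $C\eta'^\alpha$, and those of $m(A-\theta)$ by at most $C|\xi|\eta'^\alpha$. Differentiate (5) along the segment joining the old and new matrices and vectors. Both matrices remain at least $\sigma_a^2I$ on this segment. Finally, $t\mapsto\min(e^t,B)$ is $B$-Lipschitz. □

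### A.2 Theorem 1

Put $B=M^{1-\varepsilon/2}$ and

$$\Phi(A,y,\xi)=\int\min(\Lambda_\theta,B)\,d\pi(\theta),\qquad \bar\Phi(A,y)=\mathbb E_\xi\Phi\le1.$$

Let $\Delta=\mathbb E_0(1-\Phi)_+$. By (P1),

$$\|P-P_0\|_{\mathrm{TV}}=\mathbb E_0\Big(1-\int\Lambda_\theta\,d\pi\Big)_+\le\Delta$$

and

$$\Pr(\theta\in\mathcal U)\le BM^{\varepsilon/4-1}+\mathbb E_0\int(\Lambda_\theta-B)_+\,d\pi=M^{-\varepsilon/4}+1-\mathbb E_0\Phi\le\Delta+o(1).$$

It remains to bound $\Delta$.

*Step 1: control of all transcripts at once.* Fix $(A,y)$ in $\mathcal D=\mathcal X^T\times\{|y|\le H^3\}$. The triangle inequality in $L^2(\pi)$, Lemma 1(a), (1) and (2) give

$$\big|\sqrt{\Phi(\xi)}-\sqrt{\Phi(\xi')}\big|^2\le CBH^6\sum_t\int m_{\xi-\xi'}(x_t-\theta)^2\,d\pi\le\frac{CBH^8}{M}|\xi-\xi'|^2.$$

For large $L$ the last coefficient is at most $M^{-\varepsilon/3}$. By (3), $(\mathbb E\sqrt\Phi)^2\ge\bar\Phi-M^{-\varepsilon/3}$, and therefore

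$$\Pr\nolimits_\xi\big(\Phi<\bar\Phi-3/H\big)\le\exp\big(-M^{\varepsilon/3}/2H^2\big).$$

For any fixed $K$, the set $\mathcal D$ has a net of mesh $L^{-K}$ with $e^{O(H^3)}$ elements. A union bound therefore covers the net. Moreover $\mathbb E|\xi|^2=|S|\le L^C$, so $|\xi|\le L^C$ w.h.p. For sufficiently large $K$, Lemma 1(b) controls both $\Phi$ and $\bar\Phi$ between net points.

Thus w.h.p. $\Phi\ge\bar\Phi-4/H$ on all of $\mathcal D$. This holds however the algorithm selects its transcript from $\xi$, so

$$\Delta\le1-\mathbb E_0\bar\Phi(A,y)+o(1).$$

*Step 2: a decoy source.* Enlarge $P_0$ by an independent $\theta\sim\pi$ and an independent standard Gaussian vector $\xi'$. Let $P'$ have density $\Lambda'=\Lambda_\theta(A,y,\xi')$ with respect to this law. Under $P'$ the target is related to the source $\xi'$, while the algorithm reads the unrelated source $\xi$. We have

$$\mathbb E_0\bar\Phi=\mathbb E_0\min(\Lambda',B)\ge P'(\Lambda'\le B).$$

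Property (P3) applies to $\xi'$, and $\sqrt T=o(H)$. Hence

$$P'(\Lambda'>B)\le P'\{\Gamma_S(A-\theta)\ge(1-\varepsilon)H\}+o(1).$$

By (P2), $A$ and $\theta$ are independent under $P'$, and $\theta\sim\pi$. The probability on the right is thus at most $p_T((1-\varepsilon)H)$. □

### A.3 Theorem 2

*Rounding.* Replace $\theta$ by its nearest grid point. For evaluation points fixed in advance, the Kullback–Leibler divergence between the two observation laws given $F$ has mean at most $CT\eta^{2\alpha}=o(1)$. By Pinsker's inequality, probabilities change by $o(1)$. By Lemma 1(b), so does $\Gamma_S(A-\theta)$. We may therefore assume $\theta\in\mathcal G$ and condition on it.

If $\Gamma_S(A-\theta)\ge(1+\varepsilon)H-o(1)$, then (P3) gives $\theta\in\mathcal L$ w.h.p.

*Size of the list.* Let $b=\mathbb E[\xi\mid y]$. Its covariance has rank at most $T$ and is at most $I$. Take an independent copy $b'$ of $b$ and set $\xi^0=\xi-b+b'$. Then $\xi^0$ is standard Gaussian and independent of $y$, and $\mathbb E|\xi-\xi^0|^2\le2T$. By (2), the function $u=m_{\xi-\xi^0}$ has $\|u\|\le H^2$ w.h.p. We work on this event and on $|y|\le H^3$.

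Call $\vartheta\in\mathcal G$ *exceptional* if $|u(x_t-\vartheta)|>H^{-5}$ for some $t$. In that case (1) gives $|u|\ge H^{-5}/2$ on a cube of side $cH^{-7/\alpha}\le\eta$ centred at $x_t-\vartheta$. For each $t$ these cubes are disjoint, and $\int u^2\le\kappa H^4$. There are consequently at most $H^C$ exceptional points.

At every other grid point, replacing $\xi$ by $\xi^0$ changes $m(A-\vartheta)$ by at most $H^{-4}$ in norm. By Lemma 1(a) with $B=M$, if such a point is in $\mathcal L$ then $\Lambda_\vartheta(A,y,\xi^0)\ge M/4$. By (P2) and Markov's inequality, the expected number of grid points satisfying this is at most $4|\mathcal G|/M=4\eta^{-n}\le H^C$. A further use of Markov's inequality completes the proof. □

### A.4 Theorem 3

We need three lemmas. The first shows that the capacity governs the realised design.

**Lemma 2.** *Let $S$ be a random source of fixed density.*

*(a) If $T\le(1-\varepsilon)T^*$, then $p_T((1-\varepsilon/2)H)\to0$ in probability.*

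*(b) The points $A$ in step 1 of Lag-GP satisfy $\Gamma_S(A-\theta)\ge(1+\varepsilon/4)H$ w.h.p.*

*Proof.* (a) We use Corollary 3.3(ii) of Bachmann and Peccati (2016). If $Z$ is a non-decreasing functional of a Poisson process $S$ and $\sum_{x\in S}(Z(S)-Z(S\setminus x))^2\le v$ almost surely, then

$$\Pr(Z\ge\mathbb EZ+t)\le e^{-t^2/2v}. \tag{6}$$

For $x\in S$, let $D_x(A)=\Gamma_S(A)-\Gamma_{S\setminus x}(A)$. This is the mutual information between the source observation at $x$ and the observations on $A$, given the other source observations. Every conditional variance involved for the observation at $x$ lies in $[\sigma'^2,1+\sigma'^2]$. Hence $0\le D_x\le C$.

Let $u_x(z)$ be the covariance of $F(z)$ with the standardised error in predicting that observation from the other source observations. Then

$$u_x(z)=\rho\,\frac{(\Sigma_S^{-1}k_S(z))_x}{\sqrt{(\Sigma_S^{-1})_{xx}}},\qquad \|u_x\|\le1,\qquad \sum_{x\in S}u_x(z)^2\le\frac{1+\sigma'^2}{\sigma'^2}\,q(z,z)\le C.$$

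Deleting $x$ adds the rank-one kernel $u_x(z)u_x(z')$ to the posterior covariance. The matrix determinant lemma gives $D_x(A)\le(2\sigma_a^2)^{-1}\sum_tu_x(x_t)^2$. Together with (1), this yields

$$\sum_{x\in S}D_x(A)\le CT,\qquad \int D_x(A-\theta)\,d\pi\le CT/M. \tag{7}$$

By the definition of capacity, $\mathbb E\Gamma_S(A-\theta)\le(1-\varepsilon)H$ for every fixed $A$ and $\theta$. Define

$$Z_A=\int\big(\Gamma_S(A-\theta)-(1-\varepsilon)H\big)_+\,d\pi.$$

Applying (6) to $\Gamma_S(A-\theta)$ with $v=CT$ gives $\mathbb EZ_A\le C\sqrt T$. By (7), we may also apply (6) to $Z_A$ with $v=CT^2/M$, obtaining

$$\Pr(Z_A\ge C\sqrt T+1)\le e^{-cM/T^2}.$$

Take a net of $\mathcal X^T$ with mesh $1/L$ and $e^{O(H^2)}$ elements. A union bound and Lemma 1(b) give $\sup_AZ_A\le C\sqrt T+2$ w.h.p. On this event Markov's inequality gives $p_T((1-\varepsilon/2)H)\le C\sqrt T/H=o(1)$.

(b) The sum of $|k(x-x')|$ over pairs from different translates has mean $O(H^2/L^n)$. So w.h.p. this sum is at most 1 and the cubes $\mathcal B_0+v_j$ are disjoint. Removing the off-diagonal blocks of $\Sigma$ then changes $\log|\Sigma|$ by at most $\sigma_a^{-2}$. By Fischer's inequality, removing those of $\tilde\Sigma_\theta$ can only increase its determinant. Using monotonicity in $S$, we obtain

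$$\Gamma_S(A-\theta)\ge\sum_j\Gamma_{S\cap(\mathcal B_0+v_j-\theta)}(A_0+v_j-\theta)-C.$$

For large $L$ all these cubes lie in $\mathcal X$. Given $\theta$ and the $v_j$, the summands are i.i.d. and bounded, with mean at least $(1-\varepsilon/8)\mathcal C(\lambda)|A_0|$. Since $(1+\varepsilon/2)(1-\varepsilon/8)>1+\varepsilon/4$, the law of large numbers gives the claim. □

The next lemma analyses steps 3 and 4. Its constants do not depend on $\lambda$.

**Lemma 3.** *Fix $\delta>0$. Let $S$ be a random source with $\bar\lambda:=\min(\lambda,1)\ge L^{-n/2}$, and let $\theta$ lie in a grid $\mathcal G\subset\Theta$ of size polynomial in $L$. Suppose $\mathcal L\subset\mathcal G$ is computed from the source and $T_1\ge0$ evaluations at points chosen in advance. Select $\hat\theta\in\mathcal L$ by least squares from $T_2$ further independent uniform evaluations in $\mathcal X_0$. If $(T_1+T_2)^2=o(L^n)$, $J\to\infty$ and $\bar\lambda T_2\ge C_\delta\log J$ for a sufficiently large $C_\delta$, then*

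$$\Pr\big(\theta\in\mathcal L,\ |\mathcal L|\le J,\ |\hat\theta-\theta|>\delta\big)\to0.$$

*Proof.* Condition on $\theta$. For $\vartheta\in\mathcal G$ with $|\vartheta-\theta|>\delta$, put $d_\vartheta(z)=m(z-\vartheta)-m(z-\theta)$. Choose $\delta'\le\delta/2$ such that $\inf_{|x|\le\delta'}k(x)>\sup_{|x|\ge\delta/2}k(x)$.

Suppose $z-\theta$ is within $\delta'$ of a source point $x$. The covariance of $d_\vartheta(z)$ with the observation at $x$ is

$$\rho\{k(z-\vartheta-x)-k(z-\theta-x)\}\le-c,$$

so $\mathrm{Var}(d_\vartheta(z)\mid S)\ge c$. Counting occupied cubes of diameter $\delta'$ shows that w.h.p. such points $z$ fill a fraction at least $c\bar\lambda$ of $\mathcal X_0$.

Fix such an $S$, and let $\Psi_\vartheta$ be the average of $\min(1,d_\vartheta^2)$ over $\mathcal X_0$. Then $\mathbb E\Psi_\vartheta\ge c\bar\lambda$. By (1) and (2), $\sqrt{\Psi_\vartheta}$ is $CL^{-n/2}$-Lipschitz in $\xi$. After decreasing $c$, (3) gives $\Psi_\vartheta\ge c\bar\lambda$ except with probability $e^{-c\bar\lambda L^n}$. This bound therefore holds for all these $\vartheta$ simultaneously w.h.p.

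Now condition on the source and the first $T_1$ evaluations, which fixes $\mathcal L$. For each candidate $\vartheta$, Chernoff's bound gives

$$D_\vartheta^2:=\sum_jd_\vartheta(z_j)^2\ge c\bar\lambda T_2$$

except with probability $e^{-c\bar\lambda T_2}$.

The process $F-m$ is conditionally Gaussian with covariance at most $k$. Its mean $u$ satisfies $\mathbb E\|u\|^2\le T_1$, by the argument for (2). Hence

$$\mathbb E\sum_ju(z_j-\theta)^2\le CT_1T_2/L^n,\qquad \mathbb E\sum_{i\ne j}|k(z_i-z_j)|\le CT_2^2/L^n.$$

Both sums are at most 1 w.h.p. Given such points $z_j$, the residual vector $e_j=y'_j-m(z_j-\theta)$ is Gaussian, with mean of norm at most 1 and covariance at most $(2+\sigma_a^2)I$.

Least squares can prefer $\vartheta$ to $\theta$ only if $\sum_je_jd_\vartheta(z_j)\ge D_\vartheta^2/2$. For $D_\vartheta\ge4$ this has probability at most $e^{-cD_\vartheta^2}$. A union bound over the list gives $2Je^{-c\bar\lambda T_2}=o(1)$. □

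The last lemma limits what the target evaluations can find by themselves.

**Lemma 4.** *Every algorithm, even one that is told $\theta$, satisfies*

$$\mathbb Ef(x_t)\le\rho b_L+C\sqrt{\log(t+2)},\qquad \mathbb E_0f(x_t)\le C\sqrt{\log(t+2)}.$$

*Proof.* Condition on $\theta$, the source and the seed. Before round $t$, the posterior mean of $F$ is $m+\mu$, where $\mu=\sum_{j<t}\zeta_ju_j$. The innovations $\zeta_j$ are independent standard Gaussians, each $u_j$ is determined by the earlier innovations, and $\|u_j\|\le1$. The function $V=\sum_ju_j^2$ is the reduction in posterior variance, so $V\le1$. By (1), $\int V\le\kappa t$.

A continuous martingale $N$ started at zero satisfies $\|N\|_{L^p}\le C\sqrt p\,\|\langle N\rangle^{1/2}\|_{L^p}$ for $p\ge2$ (Carlen and Krée, 1991). Realise the $\zeta_j$ as Brownian increments. For each integer $\ell\ge1$ we then have $\mathbb E\mu(x)^{2\ell}\le(C\ell)^\ell\,\mathbb EV(x)$. Thus $W=(\int\mu^{2\ell})^{1/2\ell}$ satisfies $\mathbb EW^{2\ell}\le(C\ell)^\ell\kappa t$.

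Put $U=\sup|\mu|$ and $Y=1+\sum_{j<t}|\zeta_j|\ge\|\mu\|$. If $U\ge1$, then (1) gives $|\mu|\ge U/2$ on a ball of radius $cY^{-1/\alpha}$. Therefore

$$U\le1+CWY^{n/(2\ell\alpha)}.$$

Take $\ell=\lceil(n/\alpha)\log(t+2)\rceil$. Since $\mathbb EY\le t$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb EU\le C\sqrt\ell$. Finally, $\mathbb Ef(x_t)\le\mathbb E\sup m+\mathbb EU$, and (4) applies. Under $P_0$ the same argument holds with $m=0$. □

**Detection and recovery.** We have $|S|\le L^{n+1}$ w.h.p. Lemma 2(a), together with Theorem 1 applied with $\varepsilon/2$, proves the total variation claim in (a).

The evaluation points in steps 1 and 3 are chosen in advance, so we may round $\theta$ as in A.3. By Lemma 2(b) and Theorem 2, w.h.p. $\theta\in\mathcal L$ and $|\mathcal L|\le H^C$. Lemma 3 applies with $J=H^C$ and $T_2=\lceil\sqrt H\rceil$ for every fixed $\delta$. Hence $\hat\theta-\theta\to0$ in probability, after $(1+\varepsilon/2+o(1))T^*$ evaluations.

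**Lower bounds on regret.** Let $t\le(1-\varepsilon)T^*$, and restrict $P$ and $P_0$ to the first $t$ rounds. By Cauchy–Schwarz and (4),

$$|\mathbb Ey_t-\mathbb E_0y_t|\le C\sqrt{\|P-P_0\|_{\mathrm{TV}}\log L}=o(b_L).$$

Since $\mathbb Ef(x_t)=\mathbb Ey_t$, Lemma 4 gives $\mathbb Er_t\ge(1-o(1))b_L$. For all $t\le T=L^{o(1)}$, the same lemma gives $\mathbb Er_t\ge(1-\rho-o(1))b_L$. Both estimates are uniform in $t$ and in the algorithm.

**Upper bounds on regret.** In steps 1 and 3 we have $\mathbb Ef(x_t)=0$. For step 5 we first show that

$$\mathbb EF(\hat x)=\mathbb E\max_{\mathcal X_0}m\ge(\rho-o(1))b_L. \tag{8}$$

Fix a small $\beta>0$, and take a lattice of fixed spacing such that $k(x-x')\le\beta$ for distinct lattice points. Call a lattice point $x\in\mathcal X_0$ *rich* if at least $J_0$ source points lie within distance $\delta_0$ of it. Choose $J_0$ large and $\delta_0$ small, so that these balls are disjoint and the average of those observations estimates $f'(x)$ with root mean square error at most $\beta$.

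There are at least $c_\beta L^n$ rich points w.h.p. Given $S$, at each of them $m(x)$ is within $\beta$ of $\rho f'(x)$ in $L^2$. The pairwise $L^2$ distances of these values of $m$ are thus at least $\rho\sqrt{2-2\beta}-2\beta$. For every other $S$, the conditional expected maximum is non-negative. The Sudakov–Fernique bound, followed by $\beta\to0$, proves (8).

Step 5 obtains the value $F(\hat x+\hat\theta-\theta)$. By (4) and Cauchy–Schwarz, its expectation differs from $\mathbb EF(\hat x)$ by at most

$$C\delta^\alpha\sqrt{\log(L/\delta)}+C\sqrt{\Pr(|\hat\theta-\theta|>\delta)\log L}.$$

Letting $L\to\infty$ and then $\delta\to0$ shows that the difference is $o(b_L)$. Hence $\mathbb Er_t\le(1-\rho+o(1))b_L$ throughout step 5.

These bounds prove the regret claims in (a) and (b). Summing over $t$ gives (c) up to an error of $O(\varepsilon)Tb_L$, and letting $\varepsilon\to0$ completes the proof. □

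### A.5 Theorem 4

Since $Q_A\preceq\rho^2K_A$, we have $\Gamma_S(A)\le\mathrm{tr}\,\psi(K_A)$, where

$$\psi(v)=\frac12\log\frac{v+\sigma_a^2}{(1-\rho^2)v+\sigma_a^2}.$$

This function is concave on $[0,\infty)$ and $\mathrm{tr}\,K_A=|A|$. Jensen's inequality gives $\mathcal C(\lambda)\le\psi(1)$. We also have

$$\Gamma_S(A)\le\frac{\mathrm{tr}\,Q_A}{2\sigma_a^2},\qquad \mathbb Eq(z,z)\le\sigma'^{-2}\,\mathbb E\sum_{x\in S}k(z-x)^2\le\frac{\lambda\kappa}{\sigma'^2}.$$

Thus $\mathcal C(\lambda)\le C\lambda$.

For the lower bounds, take $A=\{0\}$ and let $\mathcal B$ be the unit cube centred at the origin. Then

$$\Gamma_{\Pi\cap\mathcal B}(A)=-\tfrac12\log\Big(1-\frac{q(0,0)}{1+\sigma_a^2}\Big).$$

With probability at least $c\min(\lambda,1)$, some source point has $k(x)\ge1/2$, and then $q(0,0)\ge c$. As $\lambda\to\infty$, averaging the observations near the origin shows that $q(0,0)\to\rho^2$ in probability. Bounded convergence gives the limit $\psi(1)$. □

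### A.6 Theorem 5

(a) Let $\xi'$ be an independent copy of $\xi$, and put $u=m_{\xi-\xi'}$. The function $f_0=(F-u)(\cdot-\theta)$ is a $\mathrm{GP}(0,k)$ sample independent of $(\xi,\theta)$. Running the algorithm on $f_0$ therefore produces $P_0$, with every $x_t$ independent of $\theta$.

We have $\mathrm{Var}\,u(x)=2q(x,x)$, and $\|u\|\le L^n$ w.h.p. A union bound on a net of mesh $L^{-C}$, with (1) and the Hölder continuity of $\sqrt{q(x,x)}$, shows that the event

$$E=\big\{u(x)^2\le C\big(q(x,x)+M^{-1}\big)\log L\ \text{ for all }x\in[-L,2L]^n\big\}$$

holds w.h.p. Also $\int q(x,x)\,dx=\mathbb E\int m^2\le\kappa N_s$.

Condition on $(F,\xi,\xi',\theta)$, which determines $E$, and apply the chain rule for relative entropy. Pinsker's and Jensen's inequalities then give

$$\|P-P_0\|_{\mathrm{TV}}\le\Pr(E^c)+\Big(\frac1{4\sigma_a^2}\,\mathbb E_0\Big[\mathbf 1_E\sum_tu(x_t-\theta)^2\Big]\Big)^{1/2}\le o(1)+C\sqrt{\frac{N_sT\log L}{M}}.$$

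(b) Round $\theta$ to a grid $\mathcal G$ whose spacing is of order $L^{-n/\alpha}$. As in A.3, this changes probabilities by $o(1)$. The hypotheses give $\lambda=N_s/L^n\ge L^{-n/2}$ for large $L$, and $\lambda T\ge C_\delta\log L$. Apply Lemma 3 with $\delta/2$, $T_1=0$, $T_2=T$, $\mathcal L=\mathcal G$ and $J=|\mathcal G|$. □
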